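# How Much Must a Robust Classifier Remember? Compressing Nearest Neighbors in ℓ∞ and in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ labeled points in $\mathbb R^d$ whose classes are separated, the nearest neighbor classifier resists every perturbation smaller than half the separation. It pays for this by storing $nd$ numbers. For Euclidean attacks, a cost of roughly this order is known to be necessary. We ask how many bits are needed, in the worst case over bounded data sets, to keep a fraction $r\le 1/2$ of the optimal radius at the $n$ points when attacks are measured in another norm.

For $\ell_\infty$ attacks and $d\ge\max(16,2\log n)$, we show that the answer is $n\cdot\min(n,d)^{\Theta(r)}$, up to logarithmic factors. Thus, for a small constant $r$, most of the training data can be forgotten, yet the memory per example must still be polynomial in $\min(n,d)$. The constants in the exponents of our upper and lower bounds differ.

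For an arbitrary norm, on a large enough domain and for $r=O(1/\log d)$, the answer is $n$ times the logarithm of the number of facets needed to approximate the unit ball. This holds up to logarithmic factors in the memory and a factor $O(\log d)$ in the radius. For $\ell_p$ with fixed $p<\infty$, on such a domain, we obtain $n(1+r^{\max(p,2)}d)$ up to logarithmic factors for all $r\le1/2$.

## 1 Introduction

A test-time adversary changes an input slightly in order to change its predicted label. Wang, Jha and Chaudhuri [17] asked what makes a classifier vulnerable to such an adversary, and distinguished the roles of the distribution, the sample size and the algorithm. Their defense keeps a subset of the training set in which opposite labels are far apart, and applies the 1-nearest neighbor rule to it. On that subset, no classifier has a larger uniform robustness radius.

This defense stores every retained example in full. Without an adversary, about one bit per example suffices to reproduce the labels. It is therefore natural to ask whether the extra memory is an accident of the nearest neighbor rule or a requirement of robustness.

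For Euclidean attacks it is a requirement. The law of robustness of Bubeck and Sellke [4] implies that a model of size $b$ which fits $n$ randomly labeled points on a sphere keeps at most about a $\sqrt{b/(nd)}$ fraction of the optimal radius. Their proof uses concentration of measure. That tool says little about $\ell_\infty$, the most common threat model, because any two distant points in $\ell_\infty$ can be told apart by one coordinate.

In this paper, we show that $\ell_\infty$ obeys a different law. The table gives the largest fraction of the optimal radius that $b$ bits can guarantee on all separated data sets. It assumes that $b/n$ exceeds a polylogarithmic threshold, and that the conditions on dimension and domain in Section 4.2 hold. Each entry is capped at a constant.

| Attack norm | Fraction of the optimal radius | Precision |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $(b/nd)^{1/2}$ | logarithmic factors |
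| $\ell_p$, fixed $2<p<\infty$ | $(b/nd)^{1/p}$ | logarithmic factors |
| $\ell_\infty$ | $\log(b/n)\,/\log\min(n,d)$ | constant factors |

The last row has two consequences. A polylogarithmic number of bits per example already buys an $\Omega(1/\log d)$ fraction of the optimal radius. A constant fraction, however, can require memory superlinear in $n$. For example, when $d\ge n^2$, any fixed fraction in $(1/3,1)$ costs $n^2$ bits, up to logarithmic factors.

Our upper bound comes from a modified nearest neighbor rule. A random walk argument shows that there is always a point that can be recognized from a few of its coordinates, or reconstructed as a median of a few stored points. Our $\ell_\infty$ lower bound encodes a random graph in the data and applies a random translation. Each edge of the graph then reduces the volume of translations that a fixed classifier can handle. The same upper bound, together with a second lower bound, gives a law for every norm.

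**Related Work.** The law of robustness was conjectured for two-layer networks in [3]. It was proved in [4] for smoothly parametrized models with polynomially bounded weights under isoperimetry, and extended to discontinuous classifiers in [16]. The case $p=2$ of our table is essentially contained in this line of work.

Robust memorization by ReLU networks is studied in [12, 19], whose $\ell_\infty$ constructions use about $nd$ parameters. The dependence of width and parameter count on the radius is studied in [5, 11], which treat other $\ell_p$ norms mainly by comparison with $\ell_2$. These papers count real parameters, whereas our lower bounds count bits. Separation in $\ell_\infty$ has been observed in standard image data sets [18].

Sample compression for nearest neighbors [8] reduces the number of stored points. Sketches for near neighbor queries [7, 10] reduce the bits per point in Hamming or Euclidean space. Near neighbor search in $\ell_\infty$ has a known trade-off between space and approximation [9, 1], which arises from restricting query time. We do not restrict query time.

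Bounds of the form $n^{1+1/k}$ are familiar from distance oracles and metric embeddings [15, 13]. From that literature we borrow the ideas of sampling landmarks and of building hard instances from graphs with few short paths. Its counting lower bounds do not apply directly here, because a classifier receives the query vector, which may itself reveal the graph. The facet numbers that we use are studied in convex geometry; see [2].

## 2 The Setting

### 2.1 Adversarial Setting and Threat Model

Instances lie in a normed space $X=(\mathbb R^d,\|\cdot\|)$, and labels lie in $\{0,1\}$. The adversary knows the classifier and may move an input anywhere in the closed ball $B(x,r)$.

**Notation.** We write $\log$ for the base-2 logarithm, and $c,C$ for positive universal constants. Constants written $c_p,C_p$ depend only on $p$. The dual unit ball is $B^*$. Throughout, $n\ge2$, $\Delta\ge2$ and $0<r<1$.

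### 2.2 Robustness and Memory

**Definition 2.1 (Separated Set).** A finite labeled set is *separated* if any two of its points with opposite labels are at distance at least $2$.

**Definition 2.2 (Robustly Correct).** A classifier $f:X\to\{0,1\}$ is *robustly correct* at $(x,y)$ at radius $r$ if $f=y$ on $B(x,r)$.

The nearest neighbor classifier of a separated set is robustly correct on that set at every radius $r<1$. If two opposite points are at distance exactly $2$, no classifier achieves radius $1$. With this normalization, $r$ is the fraction of the optimal radius.

**Definition 2.3 (Memory).** $M(X,n,r,\Delta)$ is the least value of $\log|\mathcal H|$ over families $\mathcal H$ of classifiers with the following property. For every separated set of at most $n$ points in $B(0,\Delta)$, some $f\in\mathcal H$ is robustly correct at radius $r$ on the whole set.

Up to rounding, this is the number of bits that a training algorithm must output. No restriction is placed on how the bits are decoded. A lower bound on $M$ therefore applies to every architecture whose parameters are stored with finite precision.

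### 2.3 The Facet Entropy of a Norm

**Definition 2.4 (Facet Entropy).** For $0<\sigma\le1$, let $N(\sigma)$ be the least $N$ for which there are linear functionals $\phi_1,\dots,\phi_N$ satisfying
$$\sigma\|u\|\le\max_j|\phi_j(u)|\le\|u\|\qquad\text{for all }u\in X.$$
The *facet entropy* is $w(\sigma)=\log(2N(\sigma))$.

In other words, a symmetric polytope with $2^{w(\sigma)}$ facets approximates the unit ball within a factor $1/\sigma$. The facet entropy is finite for $\sigma<1$. For $\ell_\infty^d$ we have $w(1)\le\log(2d)$.

## 3 An Analysis of the Memory Required for Robustness

Proofs for this section are in Appendix A.

**A Lower Bound in Every Norm.** Our first result says that each pair of opposite points can cost as much as naming a facet, even when the classifier is nonlinear.

**Theorem 3.1.** For every $d$-dimensional normed space $X$ and every $\Delta\ge5nd$,
$$M(X,n,r,\Delta)\ \ge\ \frac{c\,n\,w(r/4)}{\log(2d/r)}.$$

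**A Superlinear Lower Bound in $\ell_\infty$.** In $\ell_\infty$ a pair of points is cheap, and Theorem 3.1 gives only about $n$ bits. The next result shows that $n$ points can cost far more than $n/2$ unrelated pairs.

**Theorem 3.2.** Let $X=\ell_\infty^d$, $n\ge4$ and $d\ge\max(16,2\log n)$. Let $k\ge1$ be an integer with $\varepsilon=r-\frac1{2k+1}>0$, and let $0<\alpha\le1/2$. Suppose that for every separated set of at most $n$ points in $[-2,2]^d$, some $f\in\mathcal H$ is robustly correct at radius $r$ on at least a $\frac12+\alpha$ fraction of the set. Then
$$\log|\mathcal H|\ \ge\ \frac{c\,\alpha^3\varepsilon}{k\log n}\;n\cdot\min(n,\sqrt d)^{1/(2k-1)}\;-\;n.$$

We make two remarks. First, the hard sets are easy at smaller radii. One fixed threshold on one coordinate is robustly correct on all of them at every radius below $1/(2k+1)$.

Second, the theorem describes a source of vulnerability that more data cannot remove. Suppose that an algorithm always outputs a member of a family smaller than the stated bound. Then there is a separated set on whose uniform distribution its robust accuracy is below $\frac12+\alpha$ at every sample size. On the same distribution, the robust accuracy of the nearest neighbor rule tends to $1$.

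## 4 A More Compact Nearest Neighbor Classifier

Proofs for this section are in Appendix B.

### 4.1 Algorithm

The algorithm works with the features $\phi_1(x),\dots,\phi_N(x)$ of Definition 2.4. For $\ell_\infty$ these are the coordinates of $x$. We rescale them so that the adversary can change each feature by at most $1/2$.

**Definitions.** Fix an integer $k\ge1$. A *$k$-table* is an indexed set $S$ of at most $n$ labeled vectors in $\mathbb R^N$ such that $\|x-x'\|_\infty>2k-1$ whenever $x$ and $x'$ have opposite labels. A coordinate $j$ *splits* $x$ from $x'$ if $|x_j-x'_j|>1$.

**Definition 4.1 (Certificate).** Let $x\in W\subseteq S$. A *certificate* for $x$ within $W$ is a set $J$ of coordinates such that each point of $W$ with the opposite label is split from $x$ by some $j\in J$.

**Definition 4.2 (Central Point).** A point $x\in S$ is *$a$-central* if there is a probability distribution $\nu$ on $S$ that gives each point mass at most $a$ and satisfies
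$$\nu\{v:|v_j-x_j|>k-1\}\le1/6\qquad\text{for every coordinate }j.$$

When $a=0$, no point is central. When $a$ is small, a central point is close to the coordinatewise median of many points. It can then be recovered from a small random set of stored points, which we call *anchors*.

**Lemma 4.3.** For $a>0$, there is a set $R\subseteq S$ with $|R|\le Can\log(2nN)$ and the following property. Every $a$-central point $x$ is within $\ell_\infty$ distance $k-1$ of the coordinatewise median $m_x$ of a list of at most $C\log(2N)$ points of $R$.

**Algorithm.** Algorithm 1 outputs an ordered list of rules, one for each training point. A query receives the label of the first rule that it satisfies, or label $0$ if there is none.

> **Algorithm 1** CompactNN$(S,k,a,D)$
>
> 1. If $a>0$, store the anchors $R$ of Lemma 4.3.
> 2. For each $a$-central $x$, store pointers to the anchors that define $m_x$. Append the rule "if $\|z-m_x\|_\infty\le k-\frac12$, predict the label of $x$".
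> 3. Let $W$ be the set of points that are not $a$-central.
> 4. While $W\neq\emptyset$:
>    - Choose $x\in W$ that has a certificate $J$ within $W$ with $|J|\le D\ln n+1$.
>    - Append the rule "if $|z_j-x_j|\le\frac12$ for all $j\in J$, predict the label of $x$".
>    - Remove $x$ from $W$.

**Lemma 4.4.** If Algorithm 1 completes, its output predicts the label of $x$ at every $z$ with $\|z-x\|_\infty\le1/2$, for every $x\in S$.

### 4.2 Performance Guarantees

The main issue is whether Step 4 can get stuck. The following lemma shows that it cannot, for suitable $a$ and $D$.

**Lemma 4.5.** Let $W$ be a nonempty subset of a $k$-table, and let $D\ge12k^2$. Suppose that no point of $W$ has a certificate within $W$ of size at most $D\ln n+1$. Then:

1. $n\ge\frac12(D/4k^2)^k$.
2. Every point of $W$ is $a$-central for $a=2(4k^2/D)^{k-1}$.

**Memory Upper Bound.** Balancing the cost of anchors against the cost of certificates gives our main upper bound.

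**Theorem 4.6.** Let $X$ be any $d$-dimensional normed space. Let $k\ge1$ be an integer, let $0<\sigma\le1$, and suppose that $\varepsilon=\frac{\sigma}{2k-1}-r>0$. Then
$$M(X,n,r,\Delta)\ \le\ Ck^2\,n\cdot\min(n,d)^{1/k}\;w(\sigma)\,\log^2(n\Delta/\varepsilon).$$

**Laws of Robustness.** Combining this theorem with Section 3 gives the following results.

**Corollary 4.7 ($\ell_\infty$).** For $n\ge4$, $d\ge\max(16,2\log n)$ and $r\le1/2$,
$$\frac{c\,n\cdot\min(n,d)^{r/6}}{\log^3n}\ \le\ M(\ell_\infty^d,n,r,\Delta)\ \le\ C\,n\cdot\min(n,d)^{4r}\log^5(nd\Delta).$$

**Corollary 4.8 (Every Norm).** Let $X$ be any $d$-dimensional normed space, and let $\kappa=\lceil\log(2\min(n,d))\rceil$. For $\Delta\ge5nd$ and $r\le1/(4\kappa)$,
$$\frac{c\,n\,w(r/4)}{\log(2d/r)}\ \le\ M(X,n,r,\Delta)\ \le\ C\,n\,w(2\kappa r)\log^4(\Delta/r).$$

**Corollary 4.9 ($\ell_p$).** Let $1\le p<\infty$ and $q=\max(p,2)$. For $\Delta\ge5nd$ and $r\le1/2$,
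$$\frac{c_p\,n(1+r^qd)}{\log(2d/r)}\ \le\ M(\ell_p^d,n,r,\Delta)\ \le\ C_p\,n(1+r^qd)\log^{q+5}(\Delta/r).$$

Certificates can also be implemented by a network whose size does not depend on the dimension.

**Corollary 4.10 (ReLU Networks).** Let $k\ge1$ be an integer and $r<1/(2k-1)$. Every separated set of $n$ points in $\ell_\infty^d$ is classified robustly at radius $r$ by the sign of a ReLU network with two hidden layers and at most $Ck^2n^{1+1/k}\log n$ nonzero real parameters.

We close with three remarks. First, solving Corollaries 4.7 and 4.9 for $r$ gives the table in Section 1. For $\ell_\infty$, the logarithmic factors change $\log(b/n)$ by at most a constant factor once $b\ge Cn\log^{10}(nd\Delta)$.

Second, the loss of $\kappa$ in the radius in Corollary 4.8 is nearly necessary. Take $X=\ell_\infty^d$, $n=d$ and $\Delta=5nd$. The facet entropy is then logarithmic, but Corollary 4.7 permits memory $n\,\mathrm{polylog}(d)$ only when $r=O(\log\log d/\log d)$.

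Third, we do not determine the exact exponent in $\ell_\infty$. For fixed $r\in(\frac1{2k+1},\frac1{2k-1})$ and $d\ge n^2$, Theorems 3.2 and 4.6 place the memory between $n^{1+1/(2k-1)}$ and $n^{1+1/k}$, up to logarithmic factors. These agree for $k=1$. Closing the gap for $k\ge2$ remains open.

## A Proofs for the Lower Bounds in Section 3

We use the standard volume bound: every subset of a ball of radius $\Delta$ in a $d$-dimensional normed space has an $\eta$-net of size at most $(1+2\Delta/\eta)^d$.

**Proof. (Of Theorem 3.1)** We first find directions that no functional captures often. We then differentiate to transfer this property to arbitrary classifiers.

*Step 1: Hard directions.* Put $L=d\ln(9/r)$ and $\beta=2L/N(r/4)$. Take an $(r/4)$-net of the unit sphere with at most $e^L$ points. We claim that it has a nonempty subset $T$ such that
$$\Pr_{u\sim\mathrm{Unif}(T)}\big[\,|\phi(u)|\ge r/2\,\big]\le\beta\qquad\text{for all }\phi\in B^*.\tag{1}$$
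This is trivial if $\beta\ge1$. Otherwise, suppose that no such $T$ exists. Repeatedly choose $\phi\in B^*$ with $|\phi(u)|\ge r/2$ on more than a $\beta$ fraction of the remaining net points, and remove those points. The net is exhausted after at most $\lceil L/\beta\rceil<2L/\beta=N(r/4)$ steps. Every unit vector then has $|\phi(u)|\ge r/4$ for some chosen $\phi$. This contradicts the definition of $N(r/4)$.

*Step 2: One pair.* Draw $x$ uniformly from a ball $B(o,2d)$, and draw $u$ independently and uniformly from $T$. Give $x$ label $1$ and $x+2u$ label $0$.

Fix a classifier $f$. Let $g$ be the distance to the set $\{z:f=1\text{ on }B(z,r)\}$, which we may assume is nonempty. If $f$ is robustly correct at both points, then $g(x)=0$ and $g(x+2u)\ge2r$. Let $E$ be the event $g(x+2u)-g(x)\ge2r$.

The function $g$ is 1-Lipschitz. By Rademacher's theorem, its differential $g'(z)$ exists and lies in $B^*$ for almost every $z$. Almost surely on $E$,
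$$2r\le\int_0^2g'(x+tu)[u]\,dt\le r+\int_0^2\mathbf 1\{g'(x+tu)[u]\ge r/2\}\,dt.$$
Given $u$ and $t$, the density of $x+tu$ is at most $(1+1/d)^d\le e$ times the uniform density on $B(o,2d+2)$. The latter does not depend on $u$. Taking expectations and applying (1) gives $r\Pr(E)\le2e\beta$. Hence
$$\Pr(E)\le\frac{11L}{rN(r/4)}.$$

*Step 3: Many pairs.* Draw $\lfloor n/2\rfloor$ independent pairs, with centers $o$ spaced $4d+6$ apart along a line starting at the origin. The resulting set is separated and lies in $B(0,5nd)$. A union bound over $\mathcal H$ gives
$$M\ge\lfloor n/2\rfloor\log\frac{rN(r/4)}{11L}.$$
Also $M\ge n$, because all $2^n$ labelings of $n$ points spaced $2$ apart on a line are separated. Therefore
$$w(r/4)\le\frac{3M}n+\log\frac{22L}r\le\frac{CM}{n}\log(2d/r).\qquad\square$$

The proof of Theorem 3.2 needs two lemmas. The first provides a dense graph in which all short paths between two given vertices on opposite sides can be cut cheaply.

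**Lemma A.1.** Let $m\ge2$, $0<\alpha\le1/2$ and $D=m^{1/(2k-1)}\ge32/\alpha^2$. There are a bipartite graph $G$ with sides $U,V$ of size $m$ and a number $1\le K\le Ck\log m$ such that:

1. Any $U'\subseteq U$ and $V'\subseteq V$ of size at least $\alpha m$ span at least $\alpha^2mD/2$ edges.
2. For each $(u,v)\in U\times V$, there is a set $F_{uv}$ of at most $K$ edges whose deletion leaves $u$ and $v$ at distance at least $2k+1$.

**Proof.** Include each edge independently with probability $D/m$. By the Chernoff bound, Property 1 fails with probability at most $4^m e^{-\alpha^2mD/8}<1/4$.

Fix $(u,v)$. The expected number of $u$–$v$ paths of length at most $2k-1$ is at most $\sum_{\ell\le2k-1}D^\ell/m\le2$. Edge-disjoint paths appear independently. So, as in [6], the probability that there are $t$ edge-disjoint such paths is at most $2^t/t!$. For $t=\lceil C\log m\rceil$, this is at most $1/(4m^2)$.

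Thus some graph has Property 1 and has fewer than $t$ edge-disjoint short paths for every pair $(u,v)$. Let $F_{uv}$ consist of the edges of a maximal edge-disjoint family of these paths. It has at most $K=(2k-1)t$ edges and meets every short $u$–$v$ path. All $u$–$v$ paths have odd length, so Property 2 follows. $\square$

**Lemma A.2.** Let $A$ be a closed subset of a torus $(\mathbb R/8\mathbb Z)^I$, where $I$ is finite. Let $\delta\in\mathbb R^I$, $0<\theta<1$ and $A'=A+[0,\theta]\delta$. If no two points of $A'$ differ by $\delta$, then $\mathrm{vol}(A)\le(1-\theta)\mathrm{vol}(A')$.

**Proof.** For $s$ in the torus, let $Q=\{t\in\mathbb R:s+t\delta\in A\}$, and define $Q'$ from $A'$ in the same way. Then $Q+[0,\theta]\subseteq Q'$, and no two points of $Q'$ differ by $1$.

Each component of the closed set $Q+[0,\theta]$ is therefore an interval $[t_0,t_1]$ with $\theta\le t_1-t_0<1$. The part of $Q$ in this interval lies in $[t_0,t_1-\theta]$, whose length is at most $(1-\theta)(t_1-t_0)$. Hence
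$$|Q\cap[0,T]|\le(1-\theta)\,|Q'\cap[-1,T+1]|.$$
Average over uniform $s$, divide by $T$, and let $T\to\infty$. $\square$

**Proof. (Of Theorem 3.2)** Put
$$m=\lfloor\min(n,\sqrt d)/2\rfloor,\qquad g=\lfloor n/(2m)\rfloor,\qquad D=m^{1/(2k-1)}.$$
Then $m\ge2$, $m\ge\min(n,\sqrt d)/4$ and $n/2\le2mg\le n$. If $D<32/\alpha^2$, the claimed bound is negative for a small enough universal $c$. Otherwise, take $G$ and $K$ from Lemma A.1. Let $h=2/(2k+1)$, so that $2r=h+2\varepsilon$.

*Step 1: A pattern.* Let $I=U\times V$. For each vertex $z$ and each $j=(u,v)\in I$, set
$$x_z[j]=h\cdot\min\{\mathrm{dist}_{G-F_j}(u,z),\,2k+1\}\in[0,2].$$
Then $x_u[j]=0$ and $x_v[j]=2$. Along any edge outside $F_j$, coordinate $j$ changes by at most $h$. Give vertices in $U$ the label $y_z=1$ and vertices in $V$ the label $y_z=0$.

*Step 2: Random translates.* Let $\mathbb T=(\mathbb R/8\mathbb Z)^I$, with the quotient $\ell_\infty$ metric and total volume $1$. Write $|t|_8$ for the distance from $t$ to $8\mathbb Z$, and define
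$$\iota(t)=\big(|t|_8-2,\ |t-2|_8-2\big)\in[-2,2]^2.$$
This map is 1-Lipschitz. Also $\|\iota(t+2)-\iota(t)\|_\infty=2$ for every $t$, because one of its two components has no breakpoint in $(t,t+2)$. We apply $\iota$ coordinatewise on $\mathbb T$.

Choose distinct tags $b_1,\dots,b_g\in\{0,2\}^{\lceil\log g\rceil}$, and put
$$P_i(z,s)=\big(\iota(x_z+s),\ b_i,\ hy_z\big).$$
This uses $2m^2+\lceil\log g\rceil+1\le d$ coordinates, and we pad with zeros.

Draw $s_1,\dots,s_g$ independently and uniformly from $\mathbb T$. The data set consists of the $2mg$ points $P_i(z,s_i)$ with labels $y_z$. It is always separated: the tags separate different groups, and the index $(u,v)$ separates $u$ from $v$ within a group. The points are distinct, since $x_u[(u,v)]=0$ holds only for the vertex $u$, and we may ensure the same for $V$ by replacing the entry $hy_v=0$ with distinct, arbitrarily small negative numbers. This replacement affects only the last coordinate, about which we use nothing except that it differs by less than $2r$ between $U$ and $V$. Thresholding that coordinate at $h/2$ proves the first remark after Theorem 3.2.

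*Step 3: A fixed classifier handles few translates.* Fix a classifier $f$, a group $i$ and a vertex set $W$. Let $A$ be the set of $s\in\mathbb T$ such that, for every $z\in W$, $f=y_z$ on the open ball of radius $r$ around $P_i(z,s)$. The set $A$ is closed. Let $e(W)$ be the number of edges inside $W$. We claim that
$$\mathrm{vol}(A)\le e^{-\theta e(W)},\qquad\text{where }\theta=\frac{\varepsilon}{2K}.\tag{2}$$

Consider an edge $e=(u,v)$ inside $W$ and any $s,s'\in A$. The open balls around $P_i(u,s)$ and $P_i(v,s')$ have opposite labels, so their centers are at distance at least $2r$. Their tags agree, and their last coordinates differ by less than $2r$. Since $\iota$ is 1-Lipschitz,
$$\|x_u+s-x_v-s'\|_{\mathbb T}\ge2r.\tag{3}$$

Let $\delta_e\in\mathbb R^I$ equal $x_v-x_u$ on the coordinates $j$ with $e\in F_j$, and zero elsewhere. Then $\|\delta_e\|_\infty\le2$ and $\|x_v-x_u-\delta_e\|_\infty\le h$.

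Let $Z=\sum_e[0,\theta]\delta_e$, where the sum is over the edges inside $W$. In each coordinate, at most $K$ of the vectors $\delta_e$ are nonzero. So $Z$ has $\ell_\infty$ diameter at most $2\theta K=\varepsilon$.

Suppose that two points of $A+Z$ differ by some $\delta_e$. Then there are $s,s'\in A$ with $\|s-s'-\delta_e\|_{\mathbb T}\le\varepsilon$. The left side of (3) is then at most $h+\varepsilon<2r$, a contradiction.

Now add the segments $[0,\theta]\delta_e$ to $A$ one at a time. Every intermediate set is closed and lies in $A+Z$, so Lemma A.2 applies at every step. This gives $\mathrm{vol}(A)\le(1-\theta)^{e(W)}\mathrm{vol}(A+Z)$, which proves (2).

*Step 4: Union bound.* Suppose that $f$ is robustly correct on at least a $\frac12+\alpha$ fraction of the data. Let $W_i$ be the vertices of group $i$ on which it succeeds.

By averaging, at least $\alpha g$ groups have $|W_i|\ge(1+\alpha)m$. In each of these groups, $W_i$ contains at least $\alpha m$ vertices on each side. Lemma A.1 gives
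$$\sum_ie(W_i)\ge\alpha^3gmD/2.$$
There are at most $2^n$ choices for $(W_1,\dots,W_g)$. By hypothesis, some $f\in\mathcal H$ succeeds for every draw of the translates. Independence and (2) therefore imply
$$1\le|\mathcal H|\,2^n\exp(-\theta\alpha^3gmD/2).$$
Substituting $\theta\ge c\varepsilon/(k\log n)$, $gm\ge n/4$ and $D\ge\frac14\min(n,\sqrt d)^{1/(2k-1)}$ completes the proof. $\square$

## B Proofs for CompactNN in Section 4

**Proof. (Of Lemma 4.3)** For each central $x$, fix a distribution $\nu_x$ as in Definition 4.2. Put each point of $S$ in $R$ independently with probability $\pi=\min\{1,C_0a\ln(2nN)\}$. For a given $x$, assign $v\in S$ the weight $\nu_x(v)\mathbf 1\{v\in R\}/\pi$.

The weight of any fixed subset of $S$ has expectation equal to its $\nu_x$-mass. If $\pi=1$, the two are equal. Otherwise, each summand and the total variance are at most $a/\pi=1/(C_0\ln(2nN))$.

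For a large enough constant $C_0$, Bernstein's inequality and a union bound give the following with probability at least $3/4$. For every central $x$, the total weight is at least $3/4$, and for every $j$ the set $\{v:|v_j-x_j|>k-1\}$ has weight at most $1/4$. By Markov's inequality, $|R|\le4\pi n$ with probability at least $3/4$. Fix $R$ with both properties.

After normalization, the weights form a distribution on $R$ under which each coordinate deviates from $x$ by more than $k-1$ with probability at most $1/3$. Draw an odd number $L>18\ln N$ of independent samples from it, with $L\le C\log(2N)$. By Hoeffding's inequality, the probability that most of the samples deviate in some coordinate is at most $Ne^{-L/18}<1$. Hence some list has its median within $k-1$ of $x$ in every coordinate. $\square$

**Proof. (Of Lemma 4.4)** Let $\|z-x\|_\infty\le1/2$. The rule of $x$ accepts $z$, whichever step produced it. It remains to show that no earlier rule belonging to an oppositely labeled point $x'$ accepts $z$.

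If that rule came from Step 2 and accepted $z$, then
$$\|x-x'\|_\infty\le\tfrac12+(k-\tfrac12)+(k-1)=2k-1,$$
which is impossible in a $k$-table.

If it came from Step 4, then $x$ was still in $W$ when the rule was made. Some coordinate $j$ in the certificate of $x'$ therefore has $|x_j-x'_j|>1$. So $|z_j-x'_j|>1/2$, and the rule rejects $z$. $\square$

**Proof. (Of Lemma 4.5)** We construct a random walk on $W$ that rarely makes a large move in any fixed coordinate, and show that it must spread out quickly.

*Step 1: The walk.* Fix $x\in W$, and try to build a certificate greedily. Suppose that at every stage some coordinate splits $x$ from more than a $1/D$ fraction of the remaining opposite points. Then the process ends within $\lceil D\ln n\rceil$ steps, contrary to the hypothesis.

So there is a nonempty set $T_x\subseteq W$ of opposite points such that every coordinate splits $x$ from at most a $1/D$ fraction of $T_x$. Let $X_0,X_1,\dots$ be the Markov chain that moves from $x$ to a uniform point of $T_x$, started at any fixed point of $W$.

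A coordinate can move by more than $\ell$ in $\ell$ steps only if it splits one of those steps. Thus, for every fixed coordinate $j$ and all $i,\ell\ge0$,
$$\Pr\big[\,|(X_{i+\ell}-X_i)_j|>\ell\ \big|\ X_0,\dots,X_i\big]\le\ell/D.\tag{4}$$

*Step 2: A likely event.* For each pair of opposite points $x,x'$, fix a coordinate $j(x,x')$ in which they differ by more than $2k-1$. For $x,v\in W$, define
$$T_x(v,\ell)=\{x'\in T_x:\ |(v-x)_{j(x,x')}|>\ell\}.$$
Fix $0\le s\le k$. Let $E$ be the event that, for every $0\le i<s$:

- (a) $X_{i+1}\in T_{X_i}(X_s,s-i)$.
- (b) $|T_{X_i}(X_s,s-i)|\le(4k^2/D)\,|T_{X_i}|$.

To bound the failure of (a), condition on $X_0,\dots,X_{i+1}$. This fixes $j=j(X_i,X_{i+1})$. By (4), except with probability $k/D$, coordinate $j$ moves by at most $s-i-1$ between times $i+1$ and $s$. In that case
$$|(X_s-X_i)_j|>2k-1-(s-i-1)\ge s-i,$$
so (a) holds.

To bound the failure of (b), condition on $X_0,\dots,X_i$. Apply (4) to the coordinate $j(X_i,x')$ for each $x'\in T_{X_i}$. The expected value of $|T_{X_i}(X_s,s-i)|/|T_{X_i}|$ is then at most $k/D$. By Markov's inequality, (b) fails with probability at most $1/(4k)$.

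Summing over $i$ gives $\Pr(E)\ge1-k^2/D-1/4\ge1/2$.

*Step 3: No endpoint is likely.* Fix $v\in W$. Let $Q_i(x)$ equal $T_x(v,s-i)$ if this set contains at most a $4k^2/D$ fraction of $T_x$, and let $Q_i(x)$ be empty otherwise.

On the event $E\cap\{X_s=v\}$, we have $X_{i+1}\in Q_i(X_i)$ for every $i<s$. Since $v$ is fixed, each of these events has conditional probability at most $4k^2/D$ given $X_0,\dots,X_i$. Therefore
$$\Pr[X_s=v\mid E]\le2(4k^2/D)^s.\tag{5}$$

*Step 4: Conclusion.* Take $s=k$ and sum (5) over $v$. This proves the first claim.

For the second claim, take $s=k-1$, and let $\nu$ be the law of $X_s$ given $E$. By (5), it gives each point mass at most $2(4k^2/D)^{k-1}$. By (4), each coordinate deviates from $X_0$ by more than $k-1$ with $\nu$-probability at most $2k/D\le1/6$. So $X_0$ is central, and $X_0$ was an arbitrary point of $W$. $\square$

**Proof. (Of Theorem 4.6)** We may assume that $N=N(\sigma)$ is finite. Fix functionals $\phi_1,\dots,\phi_N$ as in Definition 2.4. Put $\eta=\varepsilon/5$ and $t=r+2\eta$, and fix an $\eta$-net of $B(0,\Delta)$. None of these choices depends on the data.

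*Forming a table.* Replace each training point by a net point within distance $\eta$. Evaluate the $N$ functionals there, round the values to multiples of $\eta$, and divide by $2t$. A query $z$ is mapped to $(\phi_j(z)/2t)_j$.

A query within distance $r$ of a training point is then within $1/2$ of that point's feature vector in every coordinate. Before the division, two opposite points differ in some feature by at least
$$2\sigma-4\eta>2\sigma-6\eta(2k-1)=2t(2k-1).$$
So the feature vectors form a $k$-table.

*Running the algorithm.* Set $D=12k^2\min(n,d)^{1/k}$.

If $n\le d$, take $a=0$. Were Step 4 stuck, part 1 of Lemma 4.5 would give $n\ge3^kn/2$, which is false.

If $d<n$, take $a=2d^{1/k-1}$, which is at least $2(4k^2/D)^{k-1}$. Were Step 4 stuck, part 2 of Lemma 4.5 would make every remaining point $a$-central. But $W$ contains no such point.

In both cases the algorithm completes. By Lemma 4.4, the resulting classifier is robustly correct at radius $r$ on the training set.

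*Counting bits.* Let $\Lambda=\log(n\Delta/\varepsilon)$.

- An anchor is specified by its net point, using $O(d\Lambda)$ bits. Anchors are used only when $d<n$, and together they cost $O(nd^{1/k}\log(2nN)\Lambda)$ bits.
- A rule from Step 2 has $O(\log 2N)$ pointers, each of $O(\log n)$ bits.
- A rule from Step 4 has $O(D\log n)$ coordinates and values, each of $O(\log 2N+\Lambda)$ bits.

Labels and list lengths fit within the same bounds. The total is $O(nD\log(2N)\Lambda^2)$, as claimed. $\square$

**Proof. (Of Corollary 4.7)** For the upper bound, let $k=\min\{\lfloor1/(2r)\rfloor,\lceil\log n\rceil\}$. Apply Theorem 4.6 with $\sigma=1$ at radius $1/(2k)\ge r$. Then $\varepsilon\ge1/(4k^2)$ and $\min(n,d)^{1/k}\le2\min(n,d)^{4r}$.

For the lower bound, note first that $M\ge n$, since every labeling of $n$ vertices of $\{-1,1\}^d$ is separated. This suffices if $r\le1/\log n$.

Otherwise, apply Theorem 3.2 with $\alpha=1/2$ and $k=\lceil1/r\rceil$. Then $\varepsilon\ge r/2$ and $2k-1\le3/r$. Hence
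$$2M\ge M+n\ge\frac{cr^2}{\log n}\,n\cdot\min(n,d)^{r/6},$$
and $r^2\ge1/\log^2n$. $\square$

**Proof. (Of Corollary 4.8)** The lower bound is Theorem 3.1. For the upper bound, apply Theorem 4.6 with $k=\kappa$ and $\sigma=2\kappa r$. Then $\min(n,d)^{1/k}\le2$ and $\varepsilon=r/(2\kappa-1)$. $\square$

Corollary 4.9 needs the facet entropy of $\ell_p$. The following estimate uses standard bounds for Rademacher sums, in the manner of [14].

**Lemma B.1.** For $X=\ell_p^d$ with $1\le p<\infty$, $q=\max(p,2)$ and $0<\sigma\le1/2$,
$$c_p(1+\sigma^qd)\le w(\sigma)\le C_p(1+\sigma^qd)\log(2d/\sigma).$$

**Proof.** Let $p'$ be the conjugate exponent, and let $\xi$ be uniform on $\{-1,1\}^d$.

*Lower bound.* The vector $u=d^{-1/p}\xi$ has norm $1$. Fix $\phi$ with $\|\phi\|_{p'}\le1$.

If $p\le2$, then $\|\phi\|_2\le d^{1/p-1/2}$. Hoeffding's inequality gives $\Pr[|\phi(u)|\ge\sigma]\le2e^{-\sigma^2d/2}$.

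If $p>2$, let $s=\lfloor(\sigma/2)^pd\rfloor$, and suppose that $s\ge1$. The $s$ largest entries of $\phi$ have $\ell_1$ norm at most $s^{1/p}$. The other entries have $\ell_2$ norm at most $s^{1/p-1/2}$. Since $\sigma d^{1/p}\ge2s^{1/p}$, Hoeffding's inequality gives $\Pr[|\phi(u)|\ge\sigma]\le2e^{-s/2}$.

In either case, one of the $N(\sigma)$ functionals must reach $\sigma$ at $u$. A union bound, together with $w\ge1$, proves the lower bound.

*Upper bound.* For each set of $s$ coordinates, take a $1/2$-net of the dual unit ball supported on those coordinates. This gives at most $(5d)^s$ *sparse functionals*. For every $u$, one of them attains at least half the $\ell_p$ norm of the $s$ largest entries of $u$.

If $p\ge2$, take $s=\lceil(2\sigma)^pd\rceil$. The $s$ largest entries have norm at least $(s/d)^{1/p}\|u\|_p\ge2\sigma\|u\|_p$. Hence $N(\sigma)\le(5d)^s$.

Now let $p<2$. If $\sigma>1/8$, use $N(\sigma)\le5^d$. Otherwise, take $s=\lceil64\sigma^2d\rceil\le d$. Let $u$ be a unit vector, and let $v$ be $u$ with its $s$ largest entries removed. If $\|v\|_p\le1/2$, a sparse functional attains $1/4\ge2\sigma$ at $u$.

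If $\|v\|_p>1/2$, sort the entries of $u$ by magnitude and deal them cyclically into $s$ blocks. Each block $u_b$ has $\|u_b\|_2\ge\|v\|_2/\sqrt s$. By the Paley–Zygmund inequality and symmetry, $\langle\xi,u_b\rangle\ge\|u_b\|_2/2$ with probability at least $3/32$. The blocks are independent. So, with probability at least $11^{-s}$,
$$d^{-1/p'}\langle\xi,u\rangle\ge\tfrac12d^{-1/p'}\sqrt s\,\|v\|_2\ge\tfrac12\sqrt{s/d}\,\|v\|_p\ge2\sigma.$$

The functional $d^{-1/p'}\xi$ has dual norm $1$. Take a $\sigma$-net of the unit sphere with at most $(3/\sigma)^d$ points. By a union bound, some choice of $\lceil11^sd\ln(3/\sigma)\rceil+1$ sign functionals, together with the sparse ones, attains $2\sigma$ at every net point. These functionals attain $\sigma$ on the whole sphere. $\square$

**Proof. (Of Corollary 4.9)** The lower bound follows from Theorem 3.1 and Lemma B.1. For $r\le1/(4\kappa)$, the upper bound follows from Corollary 4.8 and Lemma B.1.

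For $r>1/(4\kappa)$, round each point to a fixed $(1/5)$-net of $B(0,\Delta)$ and use the nearest neighbor rule. This is robustly correct at radius $1/2$ and costs $O(nd\log\Delta)$ bits. Since $d\le(4\kappa)^qr^qd$, the bound follows. $\square$

**Proof. (Of Corollary 4.10)** Dividing the data by $2r$ gives a $k$-table. Run Algorithm 1 with $a=0$ and $D=12k^2n^{1/k}$. It completes by part 1 of Lemma 4.5.

Number the original points $x^1,\dots,x^n$ in the order of their rules, with labels $y_i$ and certificates $J_i$. Define
$$v_i(z)=\sum_{j\in J_i}\big[(z_j-x^i_j-r)_++(x^i_j-r-z_j)_+\big].$$
Then $v_i=0$ on $B(x^i,r)$. There is also a $\delta>0$ such that, for every $i$, $v_i\ge\delta$ on the ball of radius $r$ around every later point with the opposite label. Set
$$F(z)=\sum_{i=1}^n(2y_i-1)\,3^{-i}\,\big(1-v_i(z)/\delta\big)_+ .$$

On $B(x^i,r)$, term $i$ has magnitude $3^{-i}$, and all earlier terms of the opposite sign vanish. The later terms have total magnitude less than $3^{-i}/2$. So $F$ has the correct sign on this ball. The network has two hidden layers and $O(n+\sum_i|J_i|)=O(k^2n^{1+1/k}\log n)$ nonzero parameters. $\square$
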